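\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}

\newcommand{\calU}{\mathcal U}
\newcommand{\calQ}{\mathcal Q}
\newcommand{\calS}{\mathcal S}
\newcommand{\calR}{\mathcal R}
\newcommand{\calW}{\mathcal W}
\newcommand{\calL}{\mathcal L}
\newcommand{\ddt}{\partial_t}
\newcommand{\dt}{\,\mathrm dt}
\newcommand{\Da}{\underline\Delta}
\newcommand{\Db}{\overline\Delta}
\newcommand{\FOM}{\texttt{FOM}}
\newcommand{\ROM}{\texttt{ROM}}
\newcommand{\OCP}{\texttt{OCP}}
\newcommand{\POD}{\texttt{POD}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Convergence Proof for Adaptive Maximal-Rank POD\\ in Unconstrained Linear-Quadratic Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

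\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Kartmann and Volkwein for their adaptive control- and state-space reduction of unconstrained linear-quadratic parabolic control problems. As in their theorem, the proper orthogonal decomposition has maximal rank and the reduced problems are solved exactly. The reduced gradient is exact on the affine hull of the previous iterates. Hence the cost decreases along a running average of the iterates, and convergence follows from one descent inequality. The proof needs no compactness, no density of the reduced spaces, and no convergence theorem for Galerkin approximations. The same inequality gives an explicit R-linear rate.
\end{abstract}

\section{Introduction}\label{sec:intro}

This note concerns the adaptive solution of the optimal control problem (\OCP)
\begin{subequations}\label{eq:OCP}
\begin{equation}\label{eq:cost}
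\min J(y,u)\coloneqq\int_0^T\tfrac12|C(t)y(t)-y_d(t)|_H^2+\tfrac\beta2|u(t)|_U^2\dt,
\end{equation}
where the state $y$ and the control $u$ are coupled by the parabolic equation
\begin{equation}\label{eq:state}
\ddt y+Ay=Bu\ \text{ in }V',\qquad y(0)=y_0 .
\end{equation}
\end{subequations}
The precise assumptions are given in Section~\ref{subsec:notation}. Kartmann and Volkwein \cite{KV25} proposed the following iteration for \eqref{eq:OCP}. The state and the adjoint state of the full-order model (\FOM) at the current control are added to a snapshot set. Proper orthogonal decomposition (\POD) of this set gives a reduced state space, which in turn determines a reduced control space. The optimal control of this reduced-order model (\ROM) is the next iterate. Their main theorem \cite[Theorem~14]{KV25} states that, for maximal {\POD} rank, the iterates converge to the optimal control $\bar u$, and that every positive error tolerance is certified after finitely many steps.

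The proof in \cite{KV25}, which is the only one we know of, studies the reduced \emph{spaces}. It shows that the {\POD} rank grows as long as $\bar u$ has not been found \cite[Lemmas~10, 11, 13]{KV25} and treats finite and infinite ranks separately. It then applies a convergence theorem for Galerkin approximations of \eqref{eq:OCP} along an orthonormal basis of $V$ \cite[Lemma~12]{KV25}, whose proof is taken from \cite[Theorem~3.11]{AKV25}. This last step presupposes that the reduced spaces exhaust $V$, which they need not do (see Remark~\ref{rem:density}).

We study the \emph{controls} instead. The reduced gradient that defines the iterate $u_k$ agrees with the full gradient $\nabla\hat J$ at $u_0,\dots,u_{k-1}$. Both gradients are affine, so they also agree at every average of these points. Therefore the running averages $w_0=u_0$, $w_k=(1-\tau)w_{k-1}+\tau u_k$ satisfy
\begin{equation}\label{eq:idea}
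w_k=w_{k-1}-\tau\,\calQ_k^{-1}\nabla\hat J(w_{k-1}),
\end{equation}
where $\calQ_k$ is the Hessian of the reduced cost. For a small fixed $\tau>0$ this is a descent method, and its convergence implies that of $(u_k)$. The averages appear only in the proof; the algorithm is unchanged.

The ingredients of this argument are known. Updating a {\POD} basis with snapshots at the latest control goes back at least to Afanasiev and Hinze \cite{AH01}. A Galerkin model reproduces a state and an adjoint state that lie in its trial space. This fact underlies \cite[Lemma~13]{KV25} and is standard in trust-region methods with reduced models; see, e.g., \cite{QGVW17} and \cite[Remark~9]{YHZ21}. Interpolation at all previous iterates also drives the subspace method of \cite{KMMM18}, where the optimization variable ranges over a compact subset of $\mathbb R^d$. The averages have the form of a Mann iteration \cite{Man53}, and \eqref{eq:idea} is a gradient method with variable preconditioner, for which the descent estimate is classical; see \cite{KL07,UV22} for sharp versions. What we add is the observation that the algorithm of \cite{KV25}, which has neither a line search nor a trust region, implicitly carries out \eqref{eq:idea}.

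Our contribution is as follows:
\begin{itemize}
\item We prove \cite[Theorem~14]{KV25} in full (Theorem~\ref{theo:convergence}). Apart from elementary Hilbert space theory, we quote only the well-posedness of linear parabolic equations, which is needed to formulate \eqref{eq:OCP} in the first place.
\item Under the same assumptions, we obtain an explicit R-linear rate (Corollary~\ref{cor:rate}).
\end{itemize}

Section~\ref{sec:models} introduces the {\FOM} and the {\ROM}, and Section~\ref{sec:apost} the error bounds. This material is known, and we include the short proofs to keep the note self-contained. The algorithm and the new argument are in Section~\ref{sec:adaptive}.

\subsection{Setting and notation}\label{subsec:notation}

Let $T>0$ and let $U$, $V$, $H$ be real separable Hilbert spaces, where $V$ is dense in $H$ and $|v|_H\le c_V|v|_V$ for $v\in V$. The embedding is assumed compact in \cite{KV25}, but we do not use this. We write $\calU\coloneqq L^2(0,T;U)$, and $|\cdot|$ and $\langle\cdot,\cdot\rangle$ without subscript refer to $\calU$. Operator norms are denoted by $\|\cdot\|$, dual operators by a prime, and Hilbert space adjoints by a star. Inequalities between self-adjoint operators are meant in the sense of quadratic forms. The standing assumptions are those of \cite{KV25}:
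\begin{itemize}
\item[\textbf{(A1)}] $A\in L^\infty(0,T;\calL(V,V'))$, and there is $\eta_V>0$ such that $\langle A(t)v,v\rangle_{V',V}\ge\eta_V|v|_V^2$ for all $t\in(0,T)$ and $v\in V$;
\item[\textbf{(A2)}] $B\in\calL(U,V')$, $C\in L^\infty(0,T;\calL(H,H))$, $y_0\in H$, $y_d\in L^2(0,T;H)$, and $\beta>0$.
\end{itemize}
Measurability of $A$ and $C$ is meant in the weak sense, and $\|C\|$ is the essential supremum of $\|C(t)\|$. We define $B^*\in\calL(V,U)$ by $\langle B^*v,u\rangle_U=\langle Bu,v\rangle_{V',V}$; this is the operator $\mathcal J_U^{-1}B'$ of \cite{KV25}.

Let $V_r\subset V$ be a closed subspace of finite or infinite dimension, let $H_r$ be its closure in $H$, and set $W^r(0,T)\coloneqq L^2(0,T;V_r)\cap H^1(0,T;V_r')$. For $V_r=V$ we write $W(0,T)$. An equation holds ``in $V_r'$'' if it holds for almost all $t$ when tested with elements of $V_r$. We use the following classical facts for the triple $V_r\subset H_r\subset V_r'$ \cite[Chapter~XVIII, \S\S1 and 3]{DL92}. First, $W^r(0,T)\subset C([0,T];H_r)$, and
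\begin{equation}\label{eq:parts}
\int_0^T\langle\ddt z,q\rangle_{V_r',V_r}+\langle\ddt q,z\rangle_{V_r',V_r}\dt=\langle z(T),q(T)\rangle_H-\langle z(0),q(0)\rangle_H
\end{equation}
for $z,q\in W^r(0,T)$. Second, for $f\in L^2(0,T;V_r')$ and $z_0\in H_r$ there is exactly one $z\in W^r(0,T)$ with $\ddt z+Az=f$ in $V_r'$ and $z(0)=z_0$. By time reversal, the same holds for $-\ddt z+A'z=f$ in $V_r'$ with $z(T)=z_0$.

\section{Full- and reduced-order models}\label{sec:models}

In this section, we show that all reduced costs are quadratic functions whose Hessians obey the same two bounds.

\subsection{Full-order model (\FOM)}

For $u\in\calU$, let $y(u)\in W(0,T)$ solve \eqref{eq:state}, and let $p(u)\in W(0,T)$ solve the adjoint equation
\begin{equation}\label{eq:adjoint}
-\ddt p+A'p=C^*(Cy(u)-y_d)\ \text{ in }V',\qquad p(T)=0.
\end{equation}
Problem \eqref{eq:OCP} consists in minimizing $\hat J(u)\coloneqq J(y(u),u)\ge0$ over $\calU$. It is the case $V_r=V$ of the model below, and in that case we drop the label $r$.

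\subsection{Reduced-order model (\ROM)}

Let $V_r\subset V$ be a closed subspace, and let $y_0^r$ be the $H$-orthogonal projection of $y_0$ onto $H_r$. For $u\in\calU$, define $y^r(u),p^r(u)\in W^r(0,T)$ by
\begin{subequations}\label{eq:ROM}
\begin{align}
\ddt y^r+Ay^r&=Bu&&\text{in }V_r',&y^r(0)&=y_0^r,\label{eq:ROMstate}\\
-\ddt p^r+A'p^r&=C^*(Cy^r-y_d)&&\text{in }V_r',&p^r(T)&=0.\label{eq:ROMadjoint}
\end{align}
\end{subequations}
The map $u\mapsto y^r(u)$ is affine. We denote its linear part by $\calS_r$ and regard $C\calS_r$ as an operator from $\calU$ to $L^2(0,T;H)$. With the reduced control space $U_r\coloneqq\overline{B^*V_r}\subset U$, the \emph{control- and state-reduced} {\OCP} of \cite{KV25} is
\begin{equation}\label{eq:ROMOCP}
\min\hat J^r(u)\coloneqq J(y^r(u),u)\quad\text{subject to}\quad u\in L^2(0,T;U_r).
\end{equation}
Note that $\hat J^r$ is defined on all of $\calU$. Gradients are always taken in $\calU$.

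\begin{lemma}[Uniform Hessian bounds]\label{lem:hessian}
Let $\gamma\coloneqq\beta+(c_V\|B\|\|C\|/\eta_V)^2$. For every closed subspace $V_r\subset V$, the function $\hat J^r$ is quadratic, with gradient $\nabla\hat J^r(u)=\beta u+B^*p^r(u)$ and Hessian $\calQ_r=\beta I+(C\calS_r)^*C\calS_r$, and
\begin{equation}\label{eq:bounds}
\beta I\le\calQ_r\le\gamma I.
\end{equation}
\end{lemma}

\begin{proof}
Let $h\in\calU$ and $z\coloneqq\calS_rh$, so that $\ddt z+Az=Bh$ in $V_r'$ and $z(0)=0$. Testing with $z$ and using \eqref{eq:parts} and \textbf{(A1)} gives $\eta_V|z|_{L^2(0,T;V)}\le\|B\||h|$. Thus $\|C\calS_r\|^2\le\gamma-\beta$, which proves \eqref{eq:bounds}. Expanding the squares in \eqref{eq:cost}, we find
\[
\hat J^r(u+h)=\hat J^r(u)+\beta\langle u,h\rangle+\langle Cy^r(u)-y_d,Cz\rangle_{L^2(0,T;H)}+\tfrac12\langle\calQ_rh,h\rangle .
\]
Testing \eqref{eq:ROMadjoint} with $z$ and using \eqref{eq:parts} shows that the third term on the right equals $\int_0^T\langle\ddt z+Az,p^r(u)\rangle_{V_r',V_r}\dt=\langle B^*p^r(u),h\rangle$.
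\end{proof}

The next lemma restates \cite[Lemma~3]{KV25}, an observation in the spirit of Hinze's variational discretization \cite{Hin05}.

\begin{lemma}\label{lem:minimizer}
The function $\hat J^r$ has a unique minimizer $\bar u^r$ in $\calU$. It is also the unique solution of \eqref{eq:ROMOCP}, and
\begin{equation}\label{eq:gradient}
\nabla\hat J^r(u)=\calQ_r(u-\bar u^r)\quad\text{for all }u\in\calU.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:bounds}, $\calQ_r$ is positive and invertible. Hence the affine map $\nabla\hat J^r$ has exactly one zero $\bar u^r$, this zero is the unique minimizer in $\calU$, and \eqref{eq:gradient} holds. Moreover, $\bar u^r=-\beta^{-1}B^*p^r(\bar u^r)$ takes its values in $U_r$, so it is admissible in \eqref{eq:ROMOCP}.
\end{proof}

\section{A posteriori error estimation}\label{sec:apost}

For $V_r=V$, identity \eqref{eq:gradient} reads $\nabla\hat J(u)=\calQ(u-\bar u)$, where $\bar u$ is the optimal control of \eqref{eq:OCP}. By Lemma~\ref{lem:hessian}, $\|\calQ\|\le\beta+\|C\calS\|^2$ and $\|\calQ^{-1}\|\le1/\beta$. Consequently, every $u\in\calU$ satisfies
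\begin{equation}\label{eq:apost}
\Da(u)\coloneqq\frac{|\nabla\hat J(u)|}{\beta+\|C\calS\|^2}\;\le\;|\bar u-u|\;\le\;\frac{|\nabla\hat J(u)|}{\beta}\eqqcolon\Db(u).
\end{equation}
These are the bounds of \cite[Corollary~6]{KV25}. The upper one is the unconstrained case of the estimate of Tr\"oltzsch and Volkwein \cite{TV09}.

\section{Adaptive state and control reduction}\label{sec:adaptive}

\subsection{The reduced spaces generated by \POD}

A finite snapshot set $S\subset L^2(0,T;V)$ defines the correlation operator $\calR_S\in\calL(V,V)$ and the space $\calW_S\subset V$ by
\[
\calR_Sv\coloneqq\sum_{s\in S}\int_0^T\langle s(t),v\rangle_V\,s(t)\dt,\qquad\calW_S\coloneqq\overline{\operatorname{range}(\calR_S)}.
\]
This is the {\POD} space of maximal rank used in \cite[Section~4.1]{KV25}. Its dimension may be infinite. We need only one property of it.

\begin{lemma}[Gradient interpolation]\label{lem:interpolation}
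Let $V_r=\calW_S$. Then $\nabla\hat J^r=\nabla\hat J$ on the affine hull of the set $\{u\in\calU: y(u),p(u)\in S\}$.
\end{lemma}

\begin{proof}
If $v$ is $V$-orthogonal to $V_r$, then $0=\langle\calR_Sv,v\rangle_V=\sum_{s\in S}\int_0^T\langle s(t),v\rangle_V^2\dt$. Letting $v$ run through an at most countable orthonormal basis of $V_r^\perp$, we obtain $S\subset L^2(0,T;V_r)$.

Now let $y(u),p(u)\in S$. Restricting the test functions in \eqref{eq:state} and \eqref{eq:adjoint} to $V_r$ shows that $y(u)$ and $p(u)$ belong to $W^r(0,T)$ and satisfy the differential equations in \eqref{eq:ROM}. In particular, $y_0=y(u)(0)\in H_r$, so $y_0^r=y_0$. By uniqueness, $y^r(u)=y(u)$ and then $p^r(u)=p(u)$. Lemma~\ref{lem:hessian} gives $\nabla\hat J^r(u)=\nabla\hat J(u)$. Finally, two affine maps that agree on a set agree on its affine hull.
\end{proof}

\subsection{Convergence analysis}

Algorithm~\ref{alg:adaptive} is the method of \cite{KV25}. The reduced quantities that define the iterate $u_k$ carry the label $k$ in place of $r$.

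\begin{algorithm}[ht]
\caption{(Adaptive {\POD} optimization, \cite[Algorithm~1]{KV25})}\label{alg:adaptive}
\begin{algorithmic}[1]
\Require $u_0\in\calU$ and $\varepsilon\ge0$
\State $S_0\gets\emptyset$;
\For{$k=0,1,2,\dots$}
\State Solve \eqref{eq:state} and \eqref{eq:adjoint} for $y(u_k)$ and $p(u_k)$, and evaluate $\Db(u_k)$;
\State \textbf{if} $\Db(u_k)\le\varepsilon$ \textbf{then return} $u_k$;\label{line:stop}
\State $S_{k+1}\gets S_k\cup\{y(u_k),p(u_k)\}$;
\State $V_{k+1}\gets\calW_{S_{k+1}}$ and $U_{k+1}\gets\overline{B^*V_{k+1}}$;
\State $u_{k+1}\gets$ the solution of \eqref{eq:ROMOCP} for the spaces $V_{k+1}$ and $U_{k+1}$;
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convergence of Algorithm~\ref{alg:adaptive}]\label{theo:convergence}
Assume \textbf{\upshape(A1)} and \textbf{\upshape(A2)}, and let $u_0\in\calU$. For $\varepsilon=0$, Algorithm~\ref{alg:adaptive} either stops with output $\bar u$ or generates an infinite sequence with $u_k\to\bar u$ in $\calU$. For $\varepsilon>0$, it stops at a finite index $k^*$, and
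\begin{equation}\label{eq:termination}
|\nabla\hat J(u_{k^*})|\le\beta\varepsilon,\qquad0\le\Da(u_{k^*})\le|\bar u-u_{k^*}|\le\Db(u_{k^*})\le\varepsilon .
\end{equation}
\end{theorem}

\begin{proof}
Run the loop without the test in line~\ref{line:stop}. We show that $\Db(u_k)\to0$. Set $\tau\coloneqq\beta/\gamma\in(0,1]$, $w_0\coloneqq u_0$, and
\[
d_k\coloneqq w_{k-1}-u_k,\qquad w_k\coloneqq w_{k-1}-\tau d_k=(1-\tau)w_{k-1}+\tau u_k\qquad(k\ge1).
\]
By induction, $w_{k-1}$ is a convex combination of $u_0,\dots,u_{k-1}$. Hence Lemma~\ref{lem:interpolation} and \eqref{eq:gradient} give
\begin{equation}\label{eq:key}
\nabla\hat J(w_{k-1})=\nabla\hat J^k(w_{k-1})=\calQ_kd_k .
\end{equation}
By \eqref{eq:bounds}, we have $\tau\calQ\le\beta I\le\calQ_k$. Expanding the quadratic function $\hat J$ at $w_{k-1}$ therefore yields
\begin{equation}\label{eq:descent}
\hat J(w_{k-1})-\hat J(w_k)=\tau\langle\calQ_kd_k,d_k\rangle-\tfrac{\tau^2}2\langle\calQ d_k,d_k\rangle\ge\tfrac\tau2\langle\calQ_kd_k,d_k\rangle\ge\tfrac{\tau\beta}2|d_k|^2 .
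\end{equation}
Thus the non-negative sequence $\hat J(w_k)$ is non-increasing, its differences tend to zero, and $d_k\to0$. Using \eqref{eq:key} once more, together with $-\gamma I\le\calQ_k-\calQ\le\gamma I$, we obtain
\begin{equation}\label{eq:transfer}
\beta\,\Db(u_k)=|\nabla\hat J(w_{k-1}-d_k)|=|(\calQ_k-\calQ)d_k|\le\gamma|d_k|\to0 .
\end{equation}

All assertions now follow from \eqref{eq:apost}. Indeed, $|\bar u-u_k|\le\Db(u_k)\to0$. For $\varepsilon=0$, the test in line~\ref{line:stop} succeeds only if $u_k=\bar u$. For $\varepsilon>0$, there is a first index $k^*$ with $\Db(u_{k^*})\le\varepsilon$, and \eqref{eq:termination} holds for it.
\end{proof}

The descent inequality \eqref{eq:descent} also gives a rate.

\begin{corollary}[R-linear rate]\label{cor:rate}
Under the assumptions of Theorem~\ref{theo:convergence}, and with $\tau=\beta/\gamma$, every iterate $u_k$ with $k\ge1$ satisfies
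\[
|\bar u-u_k|^2\le\Db(u_k)^2\le\tau^{-3}(1-\tau^2)^{k-1}\,\Db(u_0)^2 .
\]
\end{corollary}

\begin{proof}
Let $E_k\coloneqq\hat J(w_k)-\hat J(\bar u)\ge0$. Expanding $\hat J$ at $\bar u$ and using \eqref{eq:gradient} and \eqref{eq:apost}, we get
\[
E_k=\tfrac12\langle\nabla\hat J(w_k),w_k-\bar u\rangle\le\tfrac1{2\beta}|\nabla\hat J(w_k)|^2 .
\]
In particular, $E_0\le\frac\beta2\Db(u_0)^2$. By \eqref{eq:key} and $\calQ_k^2\le\gamma\calQ_k$, also $E_{k-1}\le\frac1{2\tau}\langle\calQ_kd_k,d_k\rangle$. So \eqref{eq:descent} gives $E_{k-1}-E_k\ge\tau^2E_{k-1}$, and thus $E_{k-1}\le(1-\tau^2)^{k-1}E_0$. Finally, \eqref{eq:transfer} and \eqref{eq:descent} give $\Db(u_k)^2\le\tau^{-2}|d_k|^2\le2E_{k-1}/(\beta\tau^3)$.
\end{proof}

\begin{remark}[The reduced spaces need not exhaust $V$]\label{rem:density}
The proof in \cite{KV25} infers from strictly increasing ranks that an orthonormal basis of $V$ is generated, and from an infinite rank that the next iterate is $\bar u$. Dimension alone does not justify these steps, because an infinite-dimensional closed subspace of $V$ can be proper. For example, append to \eqref{eq:state} a decoupled parabolic equation with zero initial value that is neither controlled nor observed. The iterates and the ranks stay the same, but every $V_k$ is orthogonal to the new component. An argument based on the spaces would therefore call for an additional step, such as a passage to the limit space $\overline{\bigcup_kV_k}$, as in the theory of adaptive finite elements \cite{MSV08}. The proof above takes no limit of spaces or of reduced models.
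\end{remark}

\begin{remark}[Two snapshots suffice]
The choice of $V_k$ entered only through the first equality in \eqref{eq:key}. By Lemma~\ref{lem:interpolation}, Theorem~\ref{theo:convergence} and Corollary~\ref{cor:rate} thus remain true if $S_k$ is replaced by any finite set containing $y(w_{k-1})$ and $p(w_{k-1})$, still with maximal rank. If $\gamma$ is known, these two trajectories require no additional {\FOM} solves, since $y(w_k)=(1-\tau)y(w_{k-1})+\tau y(u_k)$, and likewise for $p$. This gives one way of discarding old snapshots, a question raised in \cite[Remark~15]{KV25}.
\end{remark}

\section{Conclusion}

We proved that the adaptive algorithm of Kartmann and Volkwein converges by showing that a running average of its iterates is a descent sequence for the full cost. Two properties of the {\ROM} were enough: it interpolates the gradient at the previous iterates, and its Hessian is bounded above and below independently of the reduced space. The argument also gives an R-linear rate. Like the original theorem, it concerns maximal {\POD} rank and exact reduced solves. Truncated bases and inexact solves are not treated here.

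\end{document}
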